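\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\def\*#1{\mathbf{#1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\aeff}{\alpha_{\rm eff}}

\title{\LARGE\bf The Sharp Step-size Limit of\\ Distributed Smooth Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

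\begin{document}
\maketitle

\begin{abstract}
We ask how large a step a distributed method can take per communication round and still converge on all non-convex problems whose local objectives have curvature in $[-\mu,l]$. We prove a limit that holds for every linear method, whatever its memory, mixing matrices, step-size schedule or number of local steps. Beyond the limit, the method diverges on two-dimensional quadratics with a strongly convex sum. Network-independent step-sizes, which exist for convex problems, are therefore impossible. A trapezoidal variant of Two-timescale EXTRA shows that the limit is sharp. As $\mu/l\to0$, it attains the exact leading constant on all paths, grids and hypercubes, and comes within a factor $\mathcal O(\sqrt{\log n})$ on every graph with $n$ agents. For two agents we find the limit exactly for all $\mu<l$. We also obtain the necessary and sufficient step-size condition for EXTRA itself on smooth non-convex problems.
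\end{abstract}

\section{INTRODUCTION}

This paper concerns the problem
\begin{align}\label{P1}
\min_{x\in\mathbb R^p}\Big\{F(x)=\sum_{i=1}^n f_i(x)\Big\},
\end{align}
where the $f_i$ are smooth and need not be convex. The function $f_i$ is known only to agent $i$. The $n\ge2$ agents are the vertices of a connected undirected graph $\cG=(\mathcal V,\mathcal E)$, and they exchange vectors along its edges in synchronous rounds.

One family of methods for \eqref{P1} works with an augmented Lagrangian. Non-convex convergence is known for ADMM \cite{hlr}, Prox-PDA \cite{proxpda} and ADAPD \cite{adapd} when the penalty is large enough. Themelis and Patrinos \cite{tp} gave tight step-size ranges for Douglas--Rachford splitting when one function is $l$-smooth and the other is arbitrary; their steps are below $1/l$. Zhang and Luo \cite{zl} observed that augmented Lagrangian iterations can oscillate on constrained non-convex problems.

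A second family combines gradient steps with local averaging. It includes EXTRA \cite{extra}, PG-EXTRA \cite{pgextra}, gradient tracking \cite{diging} and NIDS \cite{nids}. For convex objectives, NIDS converges with any step below $2/l$ on every network. The sharp bound for EXTRA is $(5+3\lambda_{\min}(W))/(4l)$, which does not involve the spectral gap of the mixing matrix $W$; see \cite{liyan} and its references. The non-convex guarantees look different. The unified analysis of Alghunaim and Yuan \cite{ay} uses steps that shrink with the gap. Peng, Farokhi and Pu \cite{pfp} introduced Two-timescale EXTRA (TT-EXTRA), which has two step-sizes and two mixing matrices that need not commute. They proved sub-linear convergence and noted that choosing the parameters requires global knowledge of the network.

These non-convex guarantees are sufficient conditions for particular algorithms. They leave open whether more step-sizes, more matrices or more memory could remove the restriction. Complexity lower bounds \cite{as15,scaman,sunhong} do not decide this, because they show that methods are slow on some problems and not that they fail to converge. The divergence examples of \cite{hzzs} concern specific methods when the local gradients are not globally Lipschitz. The exact thresholds of \cite{zzll} concern one iteration on a structured family of costs.

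In this work, we bound the step-size of all linear methods at once and show that the bound is attained (Theorem~\ref{main}). For example, on the path with $n$ agents the largest possible step per round is asymptotic to
\[
\sqrt{\frac{12}{(n^2-1)\,\mu l}}\qquad\text{as }\mu/l\to0 .
\]
The upper bound comes from rotating the local Hessians slowly along the graph (Theorem~\ref{div}). The matching method is TT-EXTRA with its explicit step replaced by the trapezoidal rule (Theorem~\ref{trap}). It exchanges one vector per round, and its step can be much larger than $1/l$. The inequality behind its analysis also gives the exact convergence region of TT-EXTRA with the standard pair of mixing matrices (Theorem~\ref{extra}).

\subsection{Notations}
We write $\*x=(x_1,\dots,x_n)\in\mathbb R^{np}$ for the stacked estimates and $f(\*x)=\sum_if_i(x_i)$. An $n\times n$ matrix $A$ acts on stacked vectors as $A\otimes I_p$, and $\|\*x\|_A^2=\langle\*x,A\*x\rangle$. Let $J=\*1\*1^T/n$, $\bar{\*x}=J\*x$ and $\*x_\perp=\*x-\bar{\*x}$. For symmetric $A$ with $A\*1=0$, the smallest eigenvalue on $\*1^\perp$ is $\lambda_+(A)$. The second largest eigenvalue of $W$ is $\lambda_2(W)$. A \emph{Laplacian} of $\cG$ always has non-negative edge weights. The Chebyshev polynomial of degree $N$ is $T_N$. Finally, $\prox_{\tau h}(v)$ is the minimizer of $\tau h+\frac12\|\cdot-v\|^2$.

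\section{The Step-size Limit}

A differentiable function $h$ has \emph{curvature in $[-\mu,l]$} if $h+\frac\mu2\|\cdot\|^2$ and $\frac l2\|\cdot\|^2-h$ are convex. Fix $0<\mu\le l$. We measure progress by
\[
\cR(\*x)=\frac1n\Big\|\sum_{i=1}^n\nabla f_i(x_i)\Big\|^2+\mu l\,\|\*x_\perp\|^2 ,
\]
which vanishes exactly when all agents agree on a stationary point of $F$.

\begin{defi}\label{linear}
In a \emph{linear method} on $\cG$, every agent initially stores a common starting point $x^0$. Before the first round and after each round, agent $i$ performs finitely many operations. Each operation stores a linear combination of its stored vectors, or stores $\nabla f_i(z)$ or $\prox_{\tau f_i}(z)$ for a stored $z$, with $0<\tau<1/\mu$. In a round, each agent receives all vectors stored by its neighbors. Its estimate $x_i^r$ after $r$ rounds is one of its stored vectors. All choices and coefficients may depend on $\cG,\mu,l,i$ and $r$, but not on the $f_i$, $p$ or $x^0$.
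\end{defi}

This class contains EXTRA, TT-EXTRA, NIDS, gradient tracking and decentralized ADMM with preset parameters. It allows momentum, local steps and inner consensus loops, and it allows asymmetric or time-varying weights. Such a method has no single step-size parameter, so we measure its step by a test run.

\begin{defi}\label{eff}
Run a linear method with $p=1$, $x^0=1$ and $f_i(x)=-\mu x^2/2$ for all $i$. Its \emph{effective step-size} is
\[
\aeff=\limsup_{r\to\infty}\frac{\log\|\*x^r\|}{\mu r}.
\]
\end{defi}

Gradient flow on this function grows as $e^{\mu t}$, so $\aeff$ is the flow time that the method covers per round. Equivalently, $\mu\aeff$ is the rate at which it leaves a strict saddle shared by all agents. Suppose that, when all agents hold the same objective, the method takes $k$ gradient steps of size $\alpha$ every $N$ rounds. Then
\[
\aeff=\frac kN\cdot\frac{\log(1+\alpha\mu)}\mu,
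\]
which is close to $k\alpha/N$ when $\alpha\mu$ is small.

\subsection{Algorithm}
TT-EXTRA \cite{pfp} starts from any $\*x^0$, sets $\*y^0=\rho(\tilde W-W)\*x^0$, and iterates
\begin{equation}\label{TT}
\begin{aligned}
\*x^{r+1}&=\*x^r-\tfrac1\beta\big(\nabla f(\*x^r)+\rho(I-\tilde W)\*x^r+\*y^r\big),\\
\*y^{r+1}&=\*y^r+\rho(\tilde W-W)\*x^{r+1}.
\end{aligned}
\end{equation}
For $\rho=\beta$ this is EXTRA with step $1/\beta$. Each agent moves along a corrected negative gradient, evaluated at the current point. Algorithm~\ref{alg} moves along the average of the corrected directions $\*v^r$ and $\*v^{r+1}$ at the current and next points. It uses two step-sizes $\alpha,\rho$, a matrix $\cL$, and a diagonal matrix $D$ of local weights.

\begin{algorithm}[H]
\caption{Trapezoidal TT-EXTRA}\label{alg}
\begin{algorithmic}[1]
\State Set $x_i^0=x^0$, $y_i^0=0$ and $v_i^0=-\alpha\nabla f_i(x^0)/D_{ii}$ for all $i$
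\For{$r=0,1,2,\dots$ and each agent $i$}
\State Send $\rho x_i^r+2v_i^r$ to the neighbors
\State $y_i^{r+1}=y_i^r+\sum_j\cL_{ij}(\rho x_j^r+2v_j^r)$
\State $x_i^{r+1}=\prox_{\frac{\alpha}{2D_{ii}}f_i}\big(x_i^r+\frac12v_i^r-\frac1{2D_{ii}}y_i^{r+1}\big)$
\State $v_i^{r+1}=2(x_i^{r+1}-x_i^r)-v_i^r$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
When $\cL$ is a Laplacian of $\cG$, an iteration costs one round with one vector per agent, as in TT-EXTRA. It uses a proximal step in place of a gradient evaluation.
\end{remark}

\subsection{Assumptions}
\begin{assumption}\label{A1}
Each $f_i$ has curvature in $[-\mu,l]$, and $F_*=\inf F>-\infty$.
\end{assumption}

The case $\mu=l$ is the usual $l$-smooth class. We call a linear method \emph{convergent} if $\cR(\*x^r)\to0$ for every $p$, every $x^0$ and every problem satisfying Assumption~\ref{A1}. The \emph{step-size limit} of the network is
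\[
\alpha^\star=\alpha^\star(\cG,\mu,l)=\sup\{\aeff:\text{ convergent linear methods on }\cG\}.
\]

\begin{assumption}\label{A2}
The matrix $\cL$ is symmetric with $\cL\*1=0$, the matrix $D$ is diagonal with $\tr D=n$, and $\gamma(I-J)\preceq\cL\preceq D$ for some $\gamma>0$.
\end{assumption}

Let $\gamma(\cG)$ be the supremum of such $\gamma$ over all $D$ and all Laplacians $\cL$ of $\cG$. Taking $D=I$ shows that it is at least the normalized spectral gap $\lambda_+/\lambda_{\max}$ of any Laplacian.

A \emph{height function} is a vector $\phi\in\mathbb Z^n$ with $|\phi_i-\phi_j|\le1$ on every edge. Let $\sigma(\cG)^2$ be the largest variance of a height function at a uniformly random vertex. This is the spread constant of Alon, Boppana and Spencer \cite{abs}.

The last assumption is used only for iteration \eqref{TT}.
\begin{assumption}\label{A3}
The mixing matrices $W,\tilde W$ are symmetric, $\tilde W\*1=\*1$, the null space of $\tilde W-W$ is spanned by $\*1$, and $\frac{I+W}2\succeq\tilde W\succeq W$.
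\end{assumption}

This is the full range of $\tilde W$ from the convex theory \cite{extra}. In \cite{pfp}, $\tilde W$ must lie within $\mathcal O(1/\rho)$ of its upper end.

\subsection{Main results}

\begin{thm}[Step-size limit]\label{main}
The following statements hold.
\begin{itemize}
\item[(i)] (Every graph) For every connected graph,
\[
2\sqrt{\gamma(\cG)}\le\liminf_{\mu/l\to0}\alpha^\star\sqrt{\mu l}\le\limsup_{\mu/l\to0}\alpha^\star\sqrt{\mu l}\le\frac1{\sigma(\cG)} .
\]
The two outer terms differ by a factor of at most $\mathcal O(\sqrt{\log n})$.
\item[(ii)] (Exact constant) On the $n_1\times\dots\times n_k$ grid, and so on every path and hypercube,
\[
\lim_{\mu/l\to0}\alpha^\star\sqrt{\mu l}=\sqrt{\frac{12}{\sum_{j=1}^k(n_j^2-1)}} .
\]
On the complete graph with $n$ even, the limit is $2$.
\item[(iii)] (Two agents) For $n=2$ and every $\mu<l$,
\[
\alpha^\star=\frac1\mu\log\frac{\sqrt l+\sqrt\mu}{\sqrt l-\sqrt\mu}.
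\]
\item[(iv)] (Uniform bounds) On the path, for all $n\ge2$ and $\mu\le l/9$,
\[
\frac1{26\,n\sqrt{\mu l}}\le\alpha^\star\le\frac6{n\sqrt{\mu l}} .
\]
\end{itemize}
\end{thm}

All the upper bounds come from the next theorem. For a height function $\phi$, write
\[
\chi(\theta)=\frac1n\sum_{j=1}^ne^{2\mathrm i\theta\phi_j}.
\]

\begin{thm}[Divergence]\label{div}
Let $\mu<l$. Let $\phi$ be a height function and let $s\in(0,1)$ satisfy
\begin{equation}\label{scond}
|\chi(\theta)|<\frac{l-\mu}{l+\mu}\quad\text{whenever }|\sin\theta|>s .
\end{equation}
Consider a linear method with $\mu\aeff>\artanh s$. Then there are quadratic forms $f_i$ on $\mathbb R^2$, each with Hessian eigenvalues $-\mu$ and $l$, such that $F$ is strongly convex and the run from $x^0=(1,0)$ satisfies $\limsup_r\|\*x^r\|^{1/r}>1$.
\end{thm}

\begin{cor}\label{nogo}
\begin{itemize}
\item[(i)] Suppose a linear method on the path with $n\ge3$ takes one gradient step of size $\alpha$ per round whenever all agents hold the same objective. If $\alpha l>6/(n-2)$, it diverges on some $l$-smooth quadratics with a strongly convex sum.
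\item[(ii)] Give each agent a private convex constraint set, and allow linear methods to project onto it. On every connected graph, a method with $\aeff>0$ in the unconstrained test run diverges on some problem with $f_i(x)=-\frac\mu2\|x\|^2$ whose constraint sets are lines in $\mathbb R^2$ with exactly one common point.
\end{itemize}
\end{cor}

Part (i) shows that no change to the linear structure of TT-EXTRA can make its step-size independent of the network. Part (ii) applies to PG-EXTRA and NIDS with every constant step-size, however small.

\begin{thm}[Convergence up to the limit]\label{trap}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $\mu<l$, and let $m=\max_iD_{ii}$. Suppose
\begin{equation}\label{par}
\frac{2m\sqrt{\mu l}}{\sqrt\gamma\,(l-\mu)}\le\eta<1,\qquad\rho=4(1-\eta),\qquad\alpha=2(1-\eta)^2\sqrt{\frac\gamma{\mu l}} .
\end{equation}
Then Algorithm~\ref{alg} is well defined and
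\[
\sum_{r=0}^\infty\cR(\*x^r)\le\frac{4m}{\eta\alpha}\Big(F(x^0)-F_*+\frac1{2\mu}\sum_{i=1}^n\frac{\|\nabla f_i(x^0)\|^2}{D_{ii}}\Big).
\]
If $\cL$ is a Laplacian of $\cG$, the algorithm is a convergent linear method with $\aeff\ge\alpha$.
\end{thm}

The large step is thus reflected in the rate: for fixed $\eta$, the number of iterations needed to reach $\cR\le\epsilon$ scales as $1/(\alpha\epsilon)$.

\begin{thm}[TT-EXTRA]\label{extra}
Let Assumption~\ref{A3} hold.
\begin{itemize}
\item[(i)] (Any pair) Iteration \eqref{TT} satisfies $\sum_r\cR(\*x^r)<\infty$ for every $\*x^0$ and every problem satisfying Assumption~\ref{A1}, provided that
\[
\rho\lambda_+(I-\tilde W)\ge2\mu,\qquad\beta\rho\lambda_+(\tilde W-W)>\mu l,\qquad2\beta>l+\rho\lambda_{\max}\Big(I-\frac{W+\tilde W}2\Big).
\]
\item[(ii)] (Exact region) Let $\tilde W=(I+W)/2$ and $\mu=l$. The same conclusion holds if
\[
\rho>\frac{2l}{1-\lambda_2(W)}\qquad\text{and}\qquad\beta>\frac l2+\frac{3\rho}8\big(1-\lambda_{\min}(W)\big).
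\]
If either inequality fails, then $\*x^r_\perp\not\to0$ for some $\*x^0$ and some identical non-negative $l$-smooth objectives on $\mathbb R$.
\end{itemize}
\end{thm}

In particular, EXTRA with $\tilde W=(I+W)/2$ and step $\alpha$ converges on all $l$-smooth problems from all starting points if and only if
\[
\alpha l<\min\Big\{\frac{1-\lambda_2(W)}2,\ \frac{5+3\lambda_{\min}(W)}4\Big\}.
\]

\section{Proof Sketches for the Main Results}
This section states the lemmas and explains how they fit together. Complete proofs are in the Appendix.

\subsection{Key lemmas}
Let $R_t$ be the rotation of $\mathbb R^2$ by the angle $t$. Given a height function $\phi$ and $\theta\in\mathbb R$, define the \emph{twisted problem}
\begin{equation}\label{twist}
f_i(x)=\tfrac12x^TR_{\theta\phi_i}\diag(-\mu,l)R_{-\theta\phi_i}x,\qquad x^0=(1,0).
\end{equation}

\begin{lemma}\label{Ltwist}
The Hessian of $F/n$ in \eqref{twist} has eigenvalues $\frac{l-\mu}2\pm\frac{l+\mu}2|\chi(\theta)|$. For every linear method, the entries of $R_{-\theta\phi_i}x_i^r$ are trigonometric polynomials in $\theta$ of degree at most $r+\max_j|\phi_j|$.
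\end{lemma}

For the convergence proofs, put $a=\alpha\mu$, $b=\alpha l$ and $\*u^r=\alpha\nabla f(\*x^r)$. A hat denotes the average of the values at $r$ and $r+1$. Let
\[
\*d=\*x^{r+1}-\*x^r,\qquad\*e=\*u^{r+1}-\*u^r,\qquad\Phi^r=\alpha f(\*x^r)-\langle\*u^r,\*x^r_\perp\rangle .
\]

\begin{lemma}\label{Lmaster}
Under Assumption~\ref{A1}, for any $\*x^r,\*x^{r+1}$ and any $0<C\le2(a+b)$,
\begin{equation}\label{master}
C(\Phi^{r+1}-\Phi^r)\le C\langle\hat{\*u},\bar{\*d}\rangle-C\langle\*e,\hat{\*x}_\perp\rangle+ab\|\*d\|^2+(b-a)\langle\*e,\*d\rangle-\|\*e\|^2 .
\end{equation}
\end{lemma}

For Algorithm~\ref{alg}, take $C=4(1-\eta)^2\gamma$, $M=D-\cL$, $P=2\eta\cL$ and $K=\rho\cL$. The Lyapunov function is
\[
V^r=C\Big(\Phi^r+\langle\*x^r_\perp,M\*v^r\rangle+\frac12\|\*x^r\|_P^2\Big)+\frac{b-a}2\Big(\|\*v^r\|_M^2+\|\*x^r\|_K^2\Big).
\]
The next three lemmas assume the hypotheses of Theorem~\ref{trap}.

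\begin{lemma}\label{Ldec}
Algorithm~\ref{alg} is well defined, and $V^{r+1}\le V^r-\frac{\eta C\alpha^2}{4m}\cR(\*x^r)$.
\end{lemma}

\begin{lemma}\label{Llow}
For all $r$, $V^r\ge C\alpha F_*$.
\end{lemma}

\begin{lemma}\label{Lesc}
If $\cL$ is a Laplacian of $\cG$, then $\aeff\ge\alpha$.
\end{lemma}

For two agents we use Peaceman--Rachford splitting \cite{lm}. Let $f_{(r)}$ be $f_1$ for even $r$ and $f_2$ for odd $r$.

\begin{lemma}\label{LPR}
Let $n=2$, let Assumption~\ref{A1} hold, and let $1/l\le\tau<1/\sqrt{\mu l}$. The iteration
\[
z^r=\prox_{\tau f_{(r)}}(w^r),\qquad w^{r+1}=2z^r-w^r
\]
satisfies $z^{r+1}-z^r\to0$ and $\nabla f_{(r)}(z^r)+\nabla f_{(r+1)}(z^{r+1})\to0$.
\end{lemma}

\subsection{Proof sketch for Theorem~\ref{main}}
At $\theta=0$, the twisted problem reproduces the test run of Definition~\ref{eff}, so the iterates grow at the rate $\mu\aeff$. Once $|\sin\theta|>s$, the sum is strongly convex, so a convergent method keeps the iterates bounded. By Lemma~\ref{Ltwist}, the iterates are polynomials in $\theta$ whose degree grows by at most one per round. Such polynomials can grow across a gap of half-width about $s$ only at the rate $\artanh s$. For small $\mu/l$ one can take $s\approx\sqrt{\mu/l}/\sigma(\cG)$, which gives the upper bound.

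Lemmas~\ref{Ldec}--\ref{Lesc} give Theorem~\ref{trap}, and letting $\eta\to0$ gives the lower bound. On grids, explicit edge weights make the two bounds agree.

Several of the tools are borrowed. The slow rotation is modeled on the twist of Lieb, Schultz and Mattis \cite{lsm}. Treating iterates as polynomials in a problem parameter is standard in lower bounds for oblivious methods \cite{as16}. Lemma~\ref{Lmaster} rests on the interpolation inequality for smooth functions \cite{nesterov,thg}. The proof of Theorem~\ref{extra} is a frequency-domain argument in the style of \cite{zf,lrp}. The energy in the proof of Lemma~\ref{LPR} is of the two-step type used in \cite{mw}.

\section{Parameter Selection}
Condition \eqref{par} requires $\mu/l$ to be small compared with $\gamma$. Algorithm~\ref{sel} removes this requirement by Chebyshev acceleration \cite{scaman}. It raises the gap only as far as \eqref{par} needs.

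\begin{algorithm}[H]
\caption{Parameter Selection}\label{sel}
\begin{algorithmic}[1]
\State Input: $0<\mu\le l$, and a Laplacian $\cL_0$ of $\cG$ with $\gamma_0(I-J)\preceq\cL_0\preceq I$, $\gamma_0>0$
\State Set $l'=\max\{l,100\mu\}$ and $N=\lceil6\sqrt{\mu/(l'\gamma_0)}\rceil$
\State If $N=1$, set $\cL=\cL_0$. Otherwise, with $c_0=\frac{1+\gamma_0}{1-\gamma_0}$, set
$\cL=\dfrac{T_N(c_0)I-T_N\big(c_0I-\frac2{1-\gamma_0}\cL_0\big)}{T_N(c_0)+1}$
\State Set $D=I$, $\gamma=\tanh^2(N\sqrt{\gamma_0})$, $\rho=2$ and $\alpha=\frac12\sqrt{\gamma/(\mu l')}$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{Psel}
With these parameters and $N$ rounds per iteration, Algorithm~\ref{alg} is a convergent linear method with $\aeff\ge\frac1{40}\sqrt{\gamma_0/(\mu l)}$.
\end{prop}

\begin{proof}
We have $\cL\*1=0$. For $N>1$, the eigenvalues of $\cL$ on $\*1^\perp$ are at most $1$ and at least
\[
\frac{T_N(c_0)-1}{T_N(c_0)+1}=\tanh^2\big(N\artanh\sqrt{\gamma_0}\big)\ge\gamma .
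\]
For $N=1$ we have $\gamma_0\ge\gamma$. So Assumption~\ref{A2} holds with $m=1$.

Since $\tanh t\ge5t/6$ on $[0,0.6]$, we get $\sqrt\gamma\ge5\sqrt{\mu/l'}$. Hence \eqref{par} holds with $l'$ in place of $l$ and $\eta=1/2$, and Theorem~\ref{trap} gives convergence.

In the test run the agents stay in agreement, and each iteration multiplies the estimate by $(2+\alpha\mu)/(2-\alpha\mu)\ge e^{\alpha\mu}$. Thus $\aeff\ge\alpha/N$. Finally, $N\sqrt{\gamma_0}\le1.6$ and $\tanh t\ge t/2$ on $[0,1.6]$. Therefore $\alpha/N\ge\frac14\sqrt{\gamma_0/(\mu l')}$, and $l'\le100l$.
\end{proof}

\section{Numeric values of the bounds}
The following numbers are evaluations of the formulas above; no simulation is involved.

On the four-dimensional hypercube with $\mu/l=10^{-6}$, Theorem~\ref{trap} applies with $D=I$ and $\gamma=1/4$. Theorem~\ref{div} applies with $|\chi(\theta)|=\cos^4\theta$. Together they give $992/l\le\alpha^\star\le1001/l$.

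On the path with $100$ agents and $\mu=l$, let $W$ have weight $1/3$ on each edge. The exact threshold for EXTRA is about $1.64\times10^{-4}/l$. Algorithm~\ref{sel} gives a step of about $7.0\times10^{-4}/l$ per round. Every method covered by Corollary~\ref{nogo}(i) diverges on some problem when $\alpha>0.062/l$.

\section{CONCLUSIONS}
Non-convexity limits the step per round of every linear distributed method. The limit scales as $1/\sqrt{\mu l}$ and depends on the network. A two-timescale method that exchanges one vector per round attains it asymptotically on paths, grids and hypercubes. The leading constant on a general graph remains open within a factor $\mathcal O(\sqrt{\log n})$. The limit does not apply to methods that adapt their coefficients to the observed gradients, so adaptation of this kind is needed to exceed it.

\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{Ltwist}}
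The first claim follows by averaging the identity
\[
R_t\diag(-\mu,l)R_{-t}=\frac{l-\mu}2I-\frac{l+\mu}2\begin{pmatrix}\cos2t&\sin2t\\\sin2t&-\cos2t\end{pmatrix}.
\]
For the second, represent each vector $z$ stored by agent $i$ by $R_{-\theta\phi_i}z$. The starting point then has degree $|\phi_i|$. In these coordinates, the gradient map is $\diag(-\mu,l)$ and the proximal map is $\diag\big((1-\tau\mu)^{-1},(1+\tau l)^{-1}\big)$. Neither depends on $\theta$, so local operations do not raise the degree. Passing a vector from $j$ to a neighbor $i$ multiplies its representation by $R_{\theta(\phi_j-\phi_i)}$, which raises the degree by at most one. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{div}}
We use the Remez inequality \cite[Theorem 5.1.1]{be}. If $q$ is a real polynomial of degree at most $N$, and $E$ is a subset of positive measure of a compact interval $\mathcal I$, then
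\[
\max_{\mathcal I}|q|\le T_N\big(2|\mathcal I|/|E|-1\big)\sup_E|q| .
\]

Let $\*x^r(\theta)$ be the iterates on \eqref{twist}. By Lemma~\ref{Ltwist} and \eqref{scond}, $F$ is strongly convex whenever $|\sin\theta|>s$. Suppose that $\limsup_r\|\*x^r(\theta)\|^{1/r}\le1$ for every such $\theta$. We show that $\mu\aeff\le\artanh s$.

Take the first entry of $R_{-\theta\phi_i}x_i^r(\theta)$. Its even part in $\theta$ equals $q_{i,r}(\cos\theta)$ for a polynomial $q_{i,r}$ of degree at most $r+\max_j|\phi_j|$. At $\theta=0$ the two coordinates decouple, so $q_{i,r}(1)$ is the estimate of agent $i$ in the test run.

Put $c=\sqrt{1-s^2}$ and fix $\varrho>1$. By our supposition, the measurable sets
\[
E_B=\{t\in(-c,c):|q_{i,r}(t)|\le B\varrho^r\text{ for all }i,r\}
\]
increase to $(-c,c)$ as $B\to\infty$. Apply the Remez inequality on $[-c,1]$, and use $T_N(t)\le e^{N\arcosh t}$ for $t\ge1$. For all large $B$ this gives
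\[
\mu\aeff\le\log\varrho+\arcosh\Big(\frac{2(1+c)}{|E_B|}-1\Big).
\]
Let $B\to\infty$ and $\varrho\to1$. The right side tends to $\arcosh(1/c)=\artanh s$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{nogo}}
(i) Take $\mu=l/3$ and $\phi_j=j$. Then $|\chi(\theta)|=|\sin n\theta|/(n|\sin\theta|)$, so \eqref{scond} holds with $s=2/n$. Theorem~\ref{div} applies because
\[
\artanh\frac2n=\frac12\log\Big(1+\frac4{n-2}\Big)\le\log\Big(1+\frac2{n-2}\Big)<\log\Big(1+\frac{\alpha l}3\Big)=\mu\aeff .
\]

(ii) Take a non-constant height function, and give agent $i$ the line spanned by $R_{\theta\phi_i}(1,0)^T$. Two of the heights differ by one, so the only common point of the lines is the origin whenever $\sin\theta\ne0$. In the coordinates of Lemma~\ref{Ltwist}, the projection is $\diag(1,0)$ and the other local maps are scalar. Hence the degree bound still holds.

At $\theta=0$ the run from $(1,0)$ stays on the common line, so it is the unconstrained test run. The proof of Theorem~\ref{div} now applies with any $s\in(0,1)$. Choose $s$ with $\artanh s<\mu\aeff$. \hfill$\blacksquare$

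\subsection{Proof of Lemma~\ref{Lmaster}}
Let $h$ have curvature in $[-a,b]$, where $a+b>0$. For two points $x,x'$, put $d=x'-x$ and $e=\nabla h(x')-\nabla h(x)$. We claim that
\begin{equation}\label{interp}
\Big|h(x')-h(x)-\tfrac12\langle\nabla h(x)+\nabla h(x'),d\rangle\Big|\le\frac{\Sigma}{2(a+b)},
\end{equation}
where $\Sigma=ab\|d\|^2+(b-a)\langle e,d\rangle-\|e\|^2$.

The left side is unchanged when $h$ is replaced by $\tilde h=h+\frac a2\|\cdot\|^2$, which is convex and $(a+b)$-smooth. With $\tilde e=e+ad$, \cite[Theorem 2.1.5]{nesterov} gives
\[
\tilde h(x')\ge\tilde h(x)+\langle\nabla\tilde h(x),d\rangle+\frac{\|\tilde e\|^2}{2(a+b)} .
\]
This inequality and its version with $x,x'$ exchanged bound the left side of \eqref{interp} by $\langle\tilde e,(a+b)d-\tilde e\rangle/(2(a+b))$. The numerator equals $\Sigma$, which proves the claim. In particular $\Sigma\ge0$.

Apply \eqref{interp} to $h=\alpha f$. Since $C\le2(a+b)$,
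\[
\alpha f(\*x^{r+1})-\alpha f(\*x^r)\le\langle\hat{\*u},\*d\rangle+\Sigma/C .
\]
The increment of $\langle\*u^r,\*x_\perp^r\rangle$ is $\langle\*e,\hat{\*x}_\perp\rangle+\langle\hat{\*u},\*d_\perp\rangle$. Subtracting it and multiplying by $C$ gives \eqref{master}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Ldec}}
\emph{Parameters.} Assumption~\ref{A2} gives $m\ge1$, $0\preceq M\preceq mI$ and $D_{ii}\ge\gamma(1-1/n)\ge\gamma/2$. Testing $\gamma(I-J)\preceq D$ on the vector of $n$-th roots of unity gives $\gamma\le1$. From \eqref{par},
\[
ab=(1-\eta)^2C,\qquad b-a\ge4m(1-\eta)^2/\eta .
\]
It follows that $ab<C\le4$, that $C-ab\ge\eta C$, and that $C\le b-a$. It also follows that
\begin{equation}\label{PK}
(b-a)P\succeq2mC(I-J),\qquad K\succeq(1+\eta)C(I-J).
\end{equation}
Moreover $a=ab/b<\gamma\le2D_{ii}$. So the proximal parameters are below $1/\mu$, and the algorithm is well defined.

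\emph{Dynamics.} The initialization and lines 4--6 give
\[
D\*v^r=-\*u^r-\*y^r,\qquad\bar{\*y}^r=0,\qquad\*d=\hat{\*v}.
\]
Write $\delta$ for the increment from $r$ to $r+1$. Substituting $\*x^r=\hat{\*x}-\*d/2$ and $\*v^r=\*d-\delta\*v/2$ into line 4 yields
\begin{equation}\label{dyn}
-\*e=D\,\delta\*v+\delta\*y=M\,\delta\*v+P\*d+K\hat{\*x}.
\end{equation}
Any two sequences satisfy $\delta\langle\*p,\*q\rangle=\langle\delta\*p,\hat{\*q}\rangle+\langle\hat{\*p},\delta\*q\rangle$. Using this and $\cL\bar{\*d}=0$, we obtain
\begin{align*}
\langle\hat{\*u},\bar{\*d}\rangle&=-\langle M\*d,\bar{\*d}\rangle,\\
\langle\*e,\*d\rangle&=-\tfrac12\delta\big(\|\*v\|_M^2+\|\*x\|_K^2\big)-\|\*d\|_P^2,\\
\langle\*e,\hat{\*x}_\perp\rangle&=-\delta\big(\langle\*x_\perp,M\*v\rangle+\tfrac12\|\*x\|_P^2\big)+\langle M\*d,\*d_\perp\rangle-\|\hat{\*x}\|_K^2 .
\end{align*}

\emph{Descent.} In \eqref{master}, write $-C\langle\*e,\hat{\*x}_\perp\rangle=C\langle\*e,\hat{\*x}_\perp\rangle-2C\langle\*e,\hat{\*x}_\perp\rangle$. Apply the third identity to the first of these two terms, and substitute the other two identities. Since $\tr D=n$, we have $\|\bar{\*d}\|_M=\|\bar{\*d}\|$, so
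\[
\langle M\*d,\*d_\perp-\bar{\*d}\rangle=\|\*d_\perp\|_M^2-\|\bar{\*d}\|^2 .
\]
Completing the square in $\*e$ gives
\begin{align*}
V^{r+1}-V^r\le{}&-(C-ab)\|\bar{\*d}\|^2+\Big(C\|\*d_\perp\|_M^2+ab\|\*d_\perp\|^2-(b-a)\|\*d\|_P^2\Big)\\
&-\|\*e+C\hat{\*x}_\perp\|^2-C\Big(\|\hat{\*x}\|_K^2-C\|\hat{\*x}_\perp\|^2\Big).
\end{align*}
By \eqref{PK}, the first large bracket is at most $-(C-ab)\|\*d_\perp\|^2$, and the second is at least $\eta ab\|\hat{\*x}_\perp\|^2$. Also $\|\*e+C\hat{\*x}_\perp\|\ge\|\bar{\*e}\|$ and $\eta C\le4$. Therefore
\[
V^{r+1}-V^r\le-\eta C\Big(\|\*d\|^2+\tfrac14\|\bar{\*e}\|^2+ab\|\hat{\*x}_\perp\|^2\Big).
\]

Finally, $\bar{\*u}^r=-JD\*d-\bar{\*e}/2$ and $\*x_\perp^r=\hat{\*x}_\perp-\*d_\perp/2$. The Cauchy--Schwarz inequality gives $\|JD\*d\|^2\le\|\*d\|_D^2\le m\|\*d\|^2$. Since $ab\le4$,
\[
\alpha^2\cR(\*x^r)=\|\bar{\*u}^r\|^2+ab\|\*x_\perp^r\|^2\le4m\Big(\|\*d\|^2+\tfrac14\|\bar{\*e}\|^2+ab\|\hat{\*x}_\perp\|^2\Big).
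\]
The last two displays prove the lemma. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Llow}}
Omit the index $r$. The upper curvature bound gives $\alpha F_*\le\alpha f(\bar{\*x})\le\Phi+\frac b2\|\*x_\perp\|^2$. Completing the square gives
\[
C\langle\*x_\perp,M\*v\rangle+\frac{b-a}2\|\*v\|_M^2\ge-\frac{mC^2}{2(b-a)}\|\*x_\perp\|^2 .
\]
By \eqref{PK},
\[
\frac C2\|\*x\|_P^2+\frac{b-a}2\|\*x\|_K^2\ge\Big(\frac{mC^2}{b-a}+\frac{C(b-a)}2\Big)\|\*x_\perp\|^2 .
\]
Adding these bounds, we find $V\ge C\alpha F_*+\frac C2\big(\frac{mC}{b-a}-a\big)\|\*x_\perp\|^2$. The last term is non-negative because $mC>ab$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{Lesc}}
In the test run $\*e=-a\*d$, so \eqref{dyn} reads
\[
M\,\delta\*v+(P-aI)\*d+K\hat{\*x}=0 .
\]
Consider the symmetric matrix
\[
Z(t)=t^2M+t(P-aI)+K=t^2D-taI+(2-t)(t+2-2\eta)\cL .
\]
We have $\*1^TZ(a)\*1=0$ and $Z(2)=4D-2aI\succ0$. So the smallest eigenvalue of $Z(t)$ is zero for some $t\in[a,2)$. For this $t$, the off-diagonal entries of $Z(t)$ are non-positive. The matrix is irreducible because $\lambda_+(\cL)>0$. By the Perron--Frobenius theorem, $Z(t)w=0$ for a vector $w$ with positive entries.

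Put $\psi^r=w^T(tM\*v^r-K\*x^r)$. Then
\[
\delta\psi=-w^T\big(t(P-aI)+K\big)\*d-t\,w^TK\hat{\*x}=t\,w^T(tM\*d-K\hat{\*x})=t\hat\psi .
\]
Hence $\psi^{r+1}=\frac{2+t}{2-t}\psi^r$. The matrix $M$ has non-negative entries and is non-zero, since $M\*1=D\*1$. So $\psi^0=ta\,w^TMD^{-1}\*1>0$. Since $\hat\psi$ is a fixed linear function of $(\*x^r,\*x^{r+1})$, we conclude that
\[
\mu\aeff\ge\log\frac{2+t}{2-t}\ge t\ge\alpha\mu .\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem~\ref{trap}}
Since $\*x^0_\perp=0$, $M\preceq D$ and $C>ab$,
\[
\frac{V^0}{C\alpha}\le F(x^0)+\frac{b}{2C\alpha}\|\*v^0\|_D^2\le F(x^0)+\frac1{2\mu}\sum_i\frac{\|\nabla f_i(x^0)\|^2}{D_{ii}} .
\]
Summing Lemma~\ref{Ldec} over $r$ and applying Lemma~\ref{Llow} gives the stated bound. The last claim is Lemma~\ref{Lesc}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{LPR}}
Put $A=\tau\mu$ and $B=\tau l$, so that $B\ge1$ and $AB<1$. Let
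\[
\Psi_r=2\big(\tau f_{(r)}+\tfrac12\|\cdot\|^2\big)^*-\tfrac12\|\cdot\|^2,
\]
where $*$ denotes the convex conjugate. Then $w^{r+1}=\nabla\Psi_r(w^r)$. The function $\Psi_r$ has curvature in $[-a,b]$, where in this proof
\[
a=\frac{B-1}{B+1},\qquad b=\frac{1+A}{1-A}.
\]
We have $0\le a<b$, and $AB<1$ is equivalent to $ab<1$.

\emph{Descent.} Let $\Delta^r=w^{r+2}-w^r$ and $H^r=\langle w^r,w^{r+1}\rangle-\Psi_r(w^r)-\Psi_{r+1}(w^{r+1})$. Apply \eqref{interp} to $\Psi_r=\Psi_{r+2}$ at the points $w^r$ and $w^{r+2}$. The gradient difference is $\Delta^{r+1}$. Since $\Sigma\ge0$ and $0<b-a\le a+b$,
\[
H^{r+1}-H^r\le-\frac12\langle\Delta^{r+1},\Delta^r\rangle+\frac\Sigma{2(b-a)}=\frac{ab\|\Delta^r\|^2-\|\Delta^{r+1}\|^2}{2(b-a)} .
\]
So $U^r=H^r+\frac{\|\Delta^r\|^2}{2(b-a)}$ decreases by at least $\frac{1-ab}{2(b-a)}\|\Delta^r\|^2$ at step $r$.

\emph{Lower bound.} Let $g^r=\nabla f_{(r)}(z^r)$ and $d=z^{r+1}-z^r$. Then $w^r=z^r+\tau g^r$ and $w^{r+1}=z^r-\tau g^r$, so
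\begin{equation}\label{PRd}
d=\Delta^r/2=-\tau(g^r+g^{r+1}).
\end{equation}
Also $\Psi_r(w^r)=\frac12\|w^r\|^2-2\tau f_{(r)}(z^r)-\tau^2\|g^r\|^2$. Hence
\[
H^r=2\tau\big(f_{(r)}(z^r)+f_{(r+1)}(z^{r+1})\big)+\tau\langle g^r-g^{r+1},d\rangle .
\]
Evaluate the quadratic upper bounds for $f_{(r)}$ at $z^r$ and for $f_{(r+1)}$ at $z^{r+1}$ at the point $\frac12(z^r+z^{r+1})+\frac d{2B}$. Their sum gives $2\tau F_*\le H^r+\frac{B^2-1}{2B}\|d\|^2$. Since $\frac2{b-a}=\frac{(1-A)(1+B)}{1+AB}$, we get
\[
U^r\ge2\tau F_*+\frac{(1+B)^2(1-AB)}{2B(1+AB)}\|d\|^2\ge2\tau F_* .
\]
Therefore $\Delta^r\to0$, and \eqref{PRd} gives both claims. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{main}}
On the problems of Theorem~\ref{div}, $\cR$ is a positive definite quadratic form, so a convergent method has $\*x^r\to0$. Thus \eqref{scond} implies $\mu\alpha^\star\le\artanh s$.

\emph{Part (i).} Let $\phi$ be a height function with variance $\sigma^2=\sigma(\cG)^2$. It takes two consecutive values, so $|\chi(\theta)|=1$ only for $\theta\in\pi\mathbb Z$. The function $\chi$ has period $\pi$, and
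\[
|\chi(\theta)|^2=\frac1{n^2}\sum_{i,j}\cos\big(2\theta(\phi_i-\phi_j)\big)=1-4\sigma^2\theta^2+\mathcal O(\theta^4),\qquad\Big(\frac{l-\mu}{l+\mu}\Big)^2\ge1-\frac{4\mu}l .
\]
Fix $\varepsilon>0$. For small $\mu/l$, condition \eqref{scond} therefore holds with $s=(1+\varepsilon)\sqrt{\mu/l}/\sigma$. This proves the upper bound. For the lower bound, fix $\cL$ and $D$ and apply Theorem~\ref{trap} with the smallest $\eta$ allowed by \eqref{par}. This $\eta$ tends to zero with $\mu/l$.

It remains to compare the two bounds. Let $\nu$ be the maximum of $\frac1n\sum_i\|\psi_i\|^2$ over vectors $\psi_i\in\mathbb R^n$ with $\sum_i\psi_i=0$ and $\|\psi_i-\psi_j\|\le1$ on edges. By the duality theorem of \cite{sbxd}, the maximum of $\lambda_+(\cL)$ over Laplacians of total edge weight one is $1/(n\nu)$. Scale an optimal Laplacian to total weight $n/4$, and let $D$ be twice its diagonal. Then $\tr D=n$, and $D-\cL\succeq0$ because it is a signless Laplacian. Hence $4\gamma(\cG)\ge1/\nu$.

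Consider the polytope of $\phi\in\mathbb R^n$ with $\phi_1=0$ and $|\phi_i-\phi_j|\le1$ on edges. At a vertex, the tight edges form a connected spanning subgraph, so every vertex is a height function. Variance is convex. Therefore every real $\phi$ satisfies
\[
\Var\phi\le\sigma^2\max_{(i,j)\in\mathcal E}(\phi_i-\phi_j)^2 .
\]
Apply this to $\phi_i=\langle g,\psi_i\rangle$, where the $\psi_i$ are optimal and $g$ is a standard Gaussian vector. The maximum is over fewer than $n^2$ squared centered Gaussians of variance at most one. Taking expectations gives $\nu=\mathcal O(\sigma^2\log n)$, as required.

\emph{Part (ii).} Let $S=\sum_j(n_j^2-1)$. The sum of the coordinates is a height function with variance $S/12$, so $1/\sigma(\cG)\le\sqrt{12/S}$.

On the path $\{1,\dots,N\}$, give the edge $(t,t+1)$ the weight $t(N-t)$, as in \cite{fiedler}. This Laplacian maps the function $t^h$ to $h(h+1)t^h$ plus a polynomial of lower degree. So its eigenvalues are $h(h+1)$ for $0\le h<N$, and its $\lambda_+$ is $2$. Its total weight is $N(N^2-1)/6$.

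Use these weights, multiplied by $3/(2S)$, along every axis-parallel line of the grid. The resulting Laplacian is a Kronecker sum with $\lambda_+=3/S$ and total weight $n/4$. Taking $D$ to be twice its diagonal gives $2\sqrt{\gamma(\cG)}\ge\sqrt{12/S}$. Now apply part (i).

For the complete graph, take $\cL=I-J$ and $D=I$, and let $\phi$ be the indicator of half of the agents.

\emph{Part (iii).} With $\phi=(0,1)$ we have $|\chi(\theta)|=|\cos\theta|$. So \eqref{scond} holds with $s=2\sqrt{\mu l}/(l+\mu)$, and
\[
\artanh s=\log\frac{\sqrt l+\sqrt\mu}{\sqrt l-\sqrt\mu}.
\]
Conversely, run the iteration of Lemma~\ref{LPR} from $w^0=x^0$. One vector is passed per round, and each agent reports its latest $z^r$. By the lemma, this is a convergent linear method. In the test run $w^{r+1}=\frac{1+\tau\mu}{1-\tau\mu}w^r$. Letting $\tau\uparrow1/\sqrt{\mu l}$ gives the matching lower bound.

\emph{Part (iv).} Take $\phi_j=j$. We claim that
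\[
|\chi(\theta)|^{-2}=\frac{n^2\sin^2\theta}{\sin^2n\theta}\ge1+\frac{n^2-1}3\sin^2\theta .
\]
By symmetry, assume $0<\theta\le\pi/2$. On $(-\pi/n,\pi/n)$, the function
\[
n^2\csc^2n\theta-\csc^2\theta=\sum_{j=1}^{n-1}\csc^2(\theta+j\pi/n)
\]
is even and convex, and its value at zero is $(n^2-1)/3$. This proves the claim for $\theta<\pi/n$. For $\theta\ge\pi/n$ we have $n\sin\theta\ge2$, and so $n^2\sin^2\theta\ge1+\frac34n^2\sin^2\theta$.

Since $\big(\frac{l+\mu}{l-\mu}\big)^2=1+\frac{4\mu l}{(l-\mu)^2}$, condition \eqref{scond} holds with
\[
s=\frac{\sqrt{12\mu l}}{(l-\mu)\sqrt{n^2-1}}\le\frac9{2n}\sqrt{\frac\mu l}\le\frac34 .
\]
On this range $\artanh s\le4s/3$, which gives the upper bound. The path with equal weights has normalized gap $\gamma_0=\tan^2(\pi/2n)$. Proposition~\ref{Psel} gives the lower bound, because $\pi/80>1/26$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{extra}}
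Put $\alpha=1/\beta$, $P=\alpha\rho(I-\tilde W)$ and $K=\alpha\rho(\tilde W-W)$. Then $0\preceq K\preceq P$. Iteration \eqref{TT} gives
\begin{equation}\label{TTdyn}
\bar{\*u}^r=-\bar{\*d}^r,\qquad-\*e^r=\*d^{r+1}-\*d^r+P\*d^r+K\*x^{r+1}.
\end{equation}
Let $\mathcal S$ be the compact set of pairs $(\xi,\kappa)=(w^*Pw,w^*Kw)$, where $w$ ranges over complex unit vectors with $Jw=0$. For all $(\xi,\kappa)\in\mathcal S$, the hypotheses say that $b+\xi+\kappa/2<2$, together with
\[
\text{in (i): }\ \xi\ge2a,\quad ab<\kappa\le\xi;\qquad\qquad\text{in (ii): }\ \xi=\kappa>a=b .
\]

\emph{Step 1: frequency representation.} By \eqref{TTdyn}, the right side of \eqref{master} is a sum of two quadratic forms with constant coefficients,
\[
Q_0(\bar{\*d}^r,\bar{\*d}^{r+1})+Q_1(\*x_\perp^r,\*x_\perp^{r+1},\*x_\perp^{r+2}).
\]
Extend them to Hermitian forms. Let $|z|=1$ and $\zeta=|z-1|^2\in[0,4]$. Then $Q_0(w,zw)=-q_0(\zeta)\|w\|^2$, where $q_0$ is the affine function
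\[
q_0(\zeta)=C\Big(1-\frac\zeta4\Big)-ab+\zeta\Big(1-\frac{b-a}2\Big).
\]
We have $q_0(0)=C-ab$ and $q_0(4)=(2-b)(2+a)>0$. So $q_0>0$ on $[0,4]$ whenever $C>ab$.

For $Q_1$, take a unit vector $w$ with $Jw=0$, and put $t=\zeta-\kappa$. At $(w,zw,z^2w)$ we have $\*d=(z-1)w$ and $\hat{\*x}=(z+1)w/2$. Since $(z-1)^2=-\zeta z$, we also have $w^*\*e=zt-(z-1)\xi$. Therefore
\[
\|\*e\|^2\ge|w^*\*e|^2=\zeta\xi^2-\zeta\xi t+t^2,\quad
\operatorname{Re}\langle\*e,\*d\rangle=\zeta\Big(\frac t2-\xi\Big),\quad
\operatorname{Re}\langle\*e,\hat{\*x}\rangle=t\Big(1-\frac\zeta4\Big).
\]
Put $G=(\xi-a)(\xi+b)$ and $h=\xi+\frac{b-a}2+\frac C4$. We obtain $Q_1(w,zw,z^2w)\le-q(\zeta)$, where
\begin{equation}\label{q}
q(\zeta)=\zeta G+t(C-h\zeta)+t^2=\kappa G+t\,(G+C-h\kappa)+(1-h)t^2 .
\end{equation}

\emph{Step 2: choice of $C$.} We find $C\in(ab,2(a+b)]$ such that $q>0$ on $[0,4]\times\mathcal S$. The endpoint values are
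\[
q(0)=\kappa(\kappa-C),\qquad q(4)=(4-\kappa-2\xi+2a)(4-\kappa-2\xi-2b).
\]
Both are positive if $C<\kappa$. If $h\ge1$, then $q$ is concave and this suffices. So we may assume $h<1$.

In case (i), first take $C=ab$. Then $C<\kappa$, and $G>ab$ because $\xi\ge2a$.
\begin{itemize}
\item Let $0<\zeta\le\kappa$, so that $t\le0$. If $|t|>ab$, then $t(t+ab)>0$. Otherwise $t(t+ab)\ge|t|(|t|-\kappa)=-|t|\zeta\ge-ab\zeta$. The first form in \eqref{q} gives $q\ge\zeta(G-ab)>0$.
\item Let $\kappa\le\zeta\le4$, so that $0\le t\le4$. We have
\[
G+C-h\kappa=\xi(\xi+b-a)-h\kappa\ge\kappa\Big(\frac{b-a}2-\frac{ab}4\Big)\ge-\frac{\kappa ab}4 .
\]
The second form in \eqref{q} gives $q\ge\kappa(G-ab)>0$.
\end{itemize}
By compactness, positivity persists when $C$ is slightly larger than $ab$. Such a $C$ is admissible because $ab<2a$.

In case (ii), $a<\kappa$ and $a+3\kappa/2<2$ imply $a<4/5$. Take $C=4a^2/(4-a)$, so that $a^2<C<a<\kappa$. Direct substitution gives
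\[
G+C-h\kappa=-\frac{a^2(\kappa-a)}{4-a}.
\]
Since $t<4-a$, the second form in \eqref{q} gives $q\ge(\kappa-a)\big(\kappa(\kappa+a)-a^2\big)>0$.

In both cases, compactness gives $\varepsilon>0$ with $q_0\ge\varepsilon$ and $q\ge\varepsilon$.

\emph{Step 3: summation.} Fix $T\ge1$. From iteration $T$ on, replace each $f_i$ by its upper model
\[
\tilde f_i(x)=f_i(x_i^T)+\langle\nabla f_i(x_i^T),x-x_i^T\rangle+\frac l2\|x-x_i^T\|^2\ \ge f_i(x).
\]
This changes neither $\*x^0,\dots,\*x^{T+1}$ nor $\Phi^T$. Relations \eqref{master} and \eqref{TTdyn} hold at every step of the modified run.

For $r\ge T$ we have $\*e^r=b\*d^r$. Hence $\bar{\*d}^{r+1}=(1-b)\bar{\*d}^r$, with $0<b<2$. Pairing with an eigenvector shows that each characteristic root of the recursion for $\*x_\perp^r$ solves
\[
z^2+(\xi+b+\kappa-2)z+1-\xi-b=0\quad\text{for some }(\xi,\kappa)\in\mathcal S .
\]
This real polynomial is positive at $\pm1$, and its constant term has modulus below one. So its roots lie in the open unit disc. Thus $\bar{\*d}^r$ and $\*x_\perp^r$ decay geometrically, and $\Phi^r$ has a limit that is at least $\alpha F_*$.

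Extend both sequences by zero to $r<0$. By Parseval's identity and Step 2, the sum of $Q_0+Q_1$ over all $r\in\mathbb Z$ is at most $-\varepsilon\sum_r(\|\bar{\*d}^r\|^2+\|\*x_\perp^r\|^2)$. The terms with $r<0$ add up to a number $-B$ that depends only on $\*x^0$ and $\*x^1$. Summing \eqref{master} over $r\ge0$ therefore gives
\[
\varepsilon\sum_{r=0}^T\big(\|\bar{\*d}^r\|^2+\|\*x_\perp^r\|^2\big)\le B+C(\Phi^0-\alpha F_*).
\]
The left side involves only the original run, and the right side does not depend on $T$. Since $\alpha^2\cR(\*x^r)=\|\bar{\*d}^r\|^2+ab\|\*x_\perp^r\|^2$, the series $\sum_r\cR(\*x^r)$ converges.

\emph{Step 4: necessity in (ii).} Let $p=1$ and $f_i(x)=cx^2/(2\alpha)$ with $|c|\le b$. Let $\*x^0\perp\*1$ be an eigenvector of $P=K$ with eigenvalue $\kappa>0$. Then $\*x^r=t_r\*x^0$, where $t_0=1$ and $t_1=1-2\kappa-c$. The sequence $t_r$ obeys the recurrence with characteristic polynomial
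\[
\pi(z)=(z-1)^2+(\kappa+c)(z-1)+\kappa z .
\]
If $z_1,z_2$ are its roots, in either order, then $t_{r+1}-z_1t_r=z_2^r(t_1-z_1)$. Since $\pi(t_1)=\kappa\ne0$, the number $t_1$ is not a root. So $t_r\to0$ requires both roots to lie in the open unit disc.

Suppose the inequality for $\beta$ fails. Take $\kappa=\lambda_{\max}(P)$ and $c=b$. Then $\pi(-1)=4-3\kappa-2b\le0$, so one root is at most $-1$.

Suppose it holds but the inequality for $\rho$ fails. Take $\kappa=\lambda_+(P)\le b$ and $c=-\kappa$. Then $\pi(z)=z^2-(2-\kappa)z+1$ with $0<\kappa<4$, which has two distinct roots on the unit circle. The iterates stay in a bounded interval and do not reach consensus. Outside this interval, continue $f_i$ as a $C^1$ function with second derivative $l$, and add a constant to make it non-negative. The result is $l$-smooth and produces the same iterates. \hfill$\blacksquare$

\end{document}
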